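# Nearly Optimal Robust Learning of GMMs via Hypercontractivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Moitra showed that a mixture of a constant number of well-conditioned Gaussians can be learned in polynomial time from $\epsilon$-corrupted samples, with error $\widetilde O(\epsilon)$ in total variation distance. We give a short proof of their theorem. Like theirs, it starts from a known algorithm with error $\epsilon^{\Omega(1)}$. We then reach error $\widetilde O(\epsilon)$ by solving one semidefinite program, whose analysis rests on a hypercontractive inequality for sums of polynomials times Gaussians. The proof also gives more: the error does not depend on the conditioning of the components, and the mixing weights may be as small as a fixed power of $\epsilon$.

## 1 Introduction

### 1.1 Background

For constant $k$, a mixture of $k$ Gaussians in $\mathbb R^d$ can be learned in polynomial time [MV10, BS10]. This remains true when an adversary corrupts an $\epsilon$-fraction of the data: the algorithms of Liu and Moitra [LM21] and Bakshi et al. [BDJ+22] achieve error $\epsilon^{\Omega_k(1)}$, independently of $d$. For estimating the individual components, a small power of $\epsilon$ is the best one can hope for.

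The density can be estimated much more accurately. Liu and Moitra [LM22] achieved error $\epsilon\cdot\mathrm{polylog}(1/\epsilon)$, which is optimal up to the logarithmic factor. Their output is a *mixture of polynomial Gaussians* (MPG), that is, a function
$$Q_1G_1+\dots+Q_kG_k$$
where the $G_j$ are Gaussian densities and the $Q_j$ are polynomials of constant degree. Their proof is long, and we know of no other. This paper addresses the following question.

> *What is the simplest way to get from error $\epsilon^{\Omega_k(1)}$ to error $\widetilde O(\epsilon)$?*

### 1.2 Hypercontractivity

Robust estimation to accuracy $\widetilde O(\epsilon)$ needs test functions with light tails. For a single Gaussian, low-degree polynomials serve this purpose because they are hypercontractive. Our main observation is that MPG functions are hypercontractive too.

**Theorem 1.1** (Informal, see Theorem 5.1). *Let $\nu$ be the average of arbitrary Gaussians $G_1,\dots,G_k$, and let $g=\sum_jQ_jG_j$ with $\deg Q_j\le m$. Then for all $r\ge2$,*
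$$\|g/\nu\|_{L^r(\nu)}\le r^{O_{k,m}(1)}\,\|g\|_1 .$$

The content of the theorem is that the right side is the norm of the sum. This can be arbitrarily smaller than the norms of the terms $Q_jG_j$.

#### 1.2.1 Comparison to Strong Observability

Liu and Moitra test a hypothesis against Hermite polynomials. They must therefore prove that a constant number of Hermite moments control total variation distance, a property they call strong observability. They prove it when the components are well conditioned and not too far apart, which leads them to cluster the sample, enumerate candidates and finish with a hypothesis test. To estimate the Hermite moments, they repeatedly fit a recurrence to the current estimates, extrapolate it to obtain a covariance matrix, and estimate again.

We compare two MPG distributions $f,f^*$ using the test function $(f-f^*)/\nu$ itself. This function obviously detects the difference between them, and Theorem 1.1 says that it has light tails. None of the steps above is then needed.

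### 1.3 Our Results and Techniques

**Theorem 1.2** (Informal, see Theorem 7.1). *Fix $k$. Let $\mathcal M$ be a mixture of $k$ Gaussians in $\mathbb R^d$, with weights at least $\epsilon^{c(k)}$ and covariances between $\chi^{-1}I$ and $\chi I$. From $\mathrm{poly}(d,1/\epsilon,\log\chi)$ samples that are $\epsilon$-corrupted, one can compute in polynomial time an MPG distribution $f$ with*
$$d_{\rm TV}(f,\mathcal M)\le\epsilon\log^{O_k(1)}(1/\epsilon).$$

This contains the main theorem of [LM22], where the weights are bounded below by a constant and $\chi\le\mathrm{polylog}(1/\epsilon)$.

Besides standard inequalities, we use two published results as black boxes. The first is a learner with error $\epsilon^{\Omega_k(1)}$ [BDJ+22]. This is a substantial theorem, and it plays the role that [LM21] plays in [LM22]. The second is a general reduction from adaptive to oblivious adversaries [BV25], which has nothing to do with Gaussians. We use no result of [LM22].

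### 1.4 Other Related Work

Several of our ideas come from earlier work.

- From [LM22] we take the plan of correcting rough components by Taylor polynomials, and the idea that the second moments of the test functions should be determined by their means. Removing components one at a time with differential operators is central to both [LM21] and [LM22], where it is done to generating functions.
- Our one-dimensional argument follows the pattern of Nazarov's proof of the Turán lemma [Naz93], in which one exponential is removed at each step using a weak-type bound on the derivative. See [Fri26] for a recent treatment and [FY13] for the use of zero counting in this setting.
- Restricting a function on Gaussian space to a random circle and counting its zeros is a device of Kane [Kan11].
- Reweighting a stable sample is standard in robust statistics [DKK+19, DK19]. For a single Gaussian, Kothari, Manohar and Zhang [KMZ22] obtain near-optimal error from one program without iteration.

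Chen and Kalavasis [CK26] also fit sums of squares times reference Gaussians. They do so by maximum likelihood, for uncorrupted data. Comparisons between statistical distances for Gaussian location mixtures appear in [DWYZ23, JG26].

## 2 Technical Overview

### 2.1 Problem Setup

Gaussians are nondegenerate, and we identify them with their densities. For a distribution $D$ we write $\|\varphi\|_{r,D}=(\mathbb E_D|\varphi|^r)^{1/r}$, while $\|g\|_1=\int|g|\,dx$. The notation $\lesssim$ hides a factor that depends only on $k$, the degree bound $m$, and any subscripts. As in [LM22], we use real arithmetic and ignore rounding errors in solving convex programs.

**Definition 2.1.** An *$\epsilon$-corrupted sample* of size $n$ from a distribution is obtained by drawing $n$ independent points and showing them to an adversary, who changes at most $\epsilon n$ of them and may permute the result.

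**Definition 2.2.** A mixture $\mathcal M=\sum_{i=1}^kw_iG_i$ is *$\chi$-balanced* if the covariance of every $G_i$ lies between $\chi^{-1}I$ and $\chi I$.

**Definition 2.3.** A *degree-$m$ MPG function over $G_1,\dots,G_k$* is a function $\sum_jQ_jG_j$ with $\deg Q_j\le m$. It is an *MPG distribution* if every $Q_j$ is nonnegative and its integral is $1$. We call it *SOS* if every $Q_j$ is a sum of squares of polynomials.

Since $m$ is only an upper bound, we always assume $m\ge2$.

### 2.2 Proof Overview

1. **Cancellation is at most polynomial (Section 4).** If $G_1$ is $\delta$-far from the other Gaussians, then $\|\sum_jQ_jG_j\|_1\gtrsim\delta^{C}\|Q_1\|_{2,G_1}$. We prove this on a random circle, using Rolle's theorem.
2. **Hypercontractivity (Section 5).** We absorb one Gaussian into its nearest neighbor by a Taylor expansion. The remainder gains a factor $\delta^{C}$, which pays for the loss in step 1. We then induct on the number of Gaussians.
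3. **One semidefinite program (Section 6).** Given the Gaussians, we search for weights on the sample and an MPG distribution that give the same second moments to all functions $g/\nu$. By step 2, every solution is $\widetilde O(\epsilon)$-accurate.
4. **The full algorithm (Section 7).** The rough learner supplies Gaussians over which $\mathcal M$ is $\epsilon$-close to an MPG distribution.

## 3 Preliminaries

### 3.1 Polynomials of a Gaussian

**Fact 3.1.** *Let $G$ be a Gaussian and let $Q\neq0$ be a polynomial of degree at most $m$.*

- *(a) (Hypercontractivity [Jan97].) For $r\ge2$, $\|Q\|_{r,G}\le r^{m/2}\|Q\|_{2,G}$.*
- *(b) (Carbery–Wright [CW01].) For $t>0$, $\Pr_G[\,|Q|\le t\|Q\|_{2,G}]\le O(m\,t^{1/m})$.*

By (b), if $|Q|\le\eta$ on a set of $G$-measure at least $1/4$, then $\|Q\|_{2,G}\lesssim\eta$.

### 3.2 Comparing Two Gaussians

In this subsection $G,G'$ are Gaussians, $\delta=d_{\rm TV}(G,G')$ and $q=\log(G'/G)$. Note that $q$ is a polynomial of degree at most $2$. Let $T_N(t)=\sum_{l=0}^Nt^l/l!$.

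**Claim 3.2.** $\mathrm{Var}_G(q)\ge(\delta/2e)^2$.

*Proof.* Let $p=q-\mathbb E_Gq$ and $\sigma=\|p\|_{2,G}$. We may assume $\sigma\le1/(2e)$. By Fact 3.1(a),
$$\|e^pG-G\|_1\le\sum_{l\ge1}\frac{\mathbb E_G|p|^l}{l!}\le\sum_{l\ge1}\frac{(l\sigma)^l}{l!}\le\sum_{l\ge1}(e\sigma)^l\le2e\sigma .$$
Now $e^pG=\lambda G'$ for a constant $\lambda$, and integrating gives $|\lambda-1|\le2e\sigma$. Hence $2\delta\le4e\sigma$. ∎

**Claim 3.3.** *Suppose $\delta\le1/8$. Let $\deg Q\le m$ and put $R=Qq^{N+1}$. Then*
$$|QG'-Q\,T_N(q)\,G|\le|R|\,(G+G')\qquad\text{and}\qquad\|R\|_{2,G}+\|R\|_{2,G'}\lesssim_N\delta^{N+1}\|Q\|_{2,G'} .$$

*Proof.* The first bound is Taylor's theorem: $|e^q-T_N(q)|\le|q|^{N+1}(1+e^q)$.

For the second, $\mathbb E_G|e^q-1|=2\delta$. So on a set of $G$-measure at least $1/2$ we have $|e^q-1|\le4\delta\le1/2$, and hence $|q|\le8\delta$. Also $|Q|\le4\|Q\|_{2,G'}$ outside a set of $G'$-measure at most $1/16$. The set where both bounds hold has measure at least $\frac12-\frac1{16}-\delta>\frac14$ under each of $G$ and $G'$. On this set $|R|\le4(8\delta)^{N+1}\|Q\|_{2,G'}$. Now apply Fact 3.1(b). ∎

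## 4 Bounding Cancellation

The goal of this section is the following lemma. It assumes nothing about the distances among $G_2,\dots,G_k$.

**Lemma 4.1.** *There is a positive integer $C=C(k,m)$ with the following property. Let $g=\sum_jQ_jG_j$ be a degree-$m$ MPG function with at most $k$ terms, and let $0\le\delta\le1$. If $d_{\rm TV}(G_1,G_j)\ge\delta$ for all $j\ne1$, then*
$$\delta^C\|Q_1\|_{2,G_1}\lesssim\|g\|_1 .$$

### 4.1 Computations on the Circle

For a trigonometric polynomial $P(\theta)=\sum_{|l|\le m}p_le^{il\theta}$ and $\rho\ge1$, define
$$\|P\|_{(\rho)}=\sum_l|p_l|\rho^l,\qquad\|P\|=\|P\|_{(1)} .$$
Clearly $\sup|P|\le\|P\|$, $\ \|P'\|_{(\rho)}\le m\|P\|_{(\rho)}$, and $\rho^{-m}\|P\|\le\|P\|_{(\rho)}\le\rho^m\|P\|$. For $A,B$ of degree $O(m)$ we also have
$$\|A\|_{(\rho)}\|B\|_{(\rho)}\lesssim\|AB\|_{(\rho)}\le\|A\|_{(\rho)}\|B\|_{(\rho)} .$$
For $\rho=1$ and complex coefficients, the lower bound holds by compactness, because a product of nonzero polynomials is nonzero. The general case follows with the same constant, because the map $p_l\mapsto p_l\rho^l$ respects products.

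**Claim 4.2.** *Let $A,B,q$ be real trigonometric polynomials of degree at most $m$, and suppose $\|q'\|\ge\delta$ with $0<\delta\le1$. Then $W=AB'-A'B-q'AB$ satisfies*
$$\|W\|\gtrsim\delta^{5m}(1+\|q'\|)\,\|A\|\,\|B\| .$$

*Proof.* Since $q'$ is real and has no constant term, $\|q'\|_{(\rho)}\ge\rho\|q'\|/2$. So for some $c=c(m)\in(0,1]$,
$$\|W\|_{(\rho)}\ge(c\rho\|q'\|-2m)\,\|A\|_{(\rho)}\|B\|_{(\rho)} .$$
Take $\rho=(2m+2)/(c\delta)$. The first factor is then at least $2\|q'\|/\delta\ge1+\|q'\|$. As $\deg W\le3m$, returning to the norm $\|\cdot\|$ loses at most a factor $\rho^{5m}$. ∎

We now consider functions of the form
$$F=P_0+P_1e^{q_1}+\dots+P_ke^{q_k},\tag{1}$$
where all $P_j$ and $q_j$ are real trigonometric polynomials of degree at most $m$. In the two inductions below we may assume $P_k\not\equiv0$, since otherwise we drop the last term. Define
$$\widetilde F=P_kF'-(P_k'+q_k'P_k)F=P_k^2e^{q_k}\Big(\frac{F}{P_ke^{q_k}}\Big)' .\tag{2}$$
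This operation kills the last term of $F$. Thus $\widetilde F$ has the form (1), with exponents $q_1,\dots,q_{k-1}$, degree at most $3m$, and
$$\widetilde P_0=P_kP_0'-P_k'P_0-q_k'P_kP_0 .$$

**Claim 4.3.** *If $F\not\equiv0$, then $F$ has $O_{k,m}(1)$ zeros in $[0,2\pi)$.*

*Proof.* We induct on $k$. For $k=0$ there are at most $2m$ zeros. Let $k\ge1$. If $\widetilde F\equiv0$, then by (2) and analyticity $F$ is a constant multiple of $P_ke^{q_k}$, which has at most $2m$ zeros. Otherwise, cut $[0,2\pi)$ at the zeros of $P_k$. Within each of the at most $2m+1$ pieces, Rolle's theorem places a zero of $\widetilde F$ between any two zeros of $F$. Apply the induction hypothesis to $\widetilde F$. ∎

**Lemma 4.4.** *Let $F$ be as in (1), with $\|q_j'\|\ge\delta$ for all $j$, where $0<\delta\le1$. Suppose $|F|\le\eta$ on a set $E\subseteq[0,2\pi)$ of measure at least $s>0$. Then*
$$\|P_0\|\lesssim_s\delta^{-O_{k,m}(1)}\eta .$$

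*Proof.* We induct on $k$, for all $m$ and $s$ at once.

Let $k=0$. Write $e^{im\theta}P_0(\theta)$ as a product of $2m$ factors $ae^{i\theta}+b$. Each factor has modulus $\gtrsim_s|a|+|b|$ outside an arc of length $s/(4m)$. Some $\theta\in E$ avoids all these arcs, so $\eta\gtrsim_s\prod(|a|+|b|)\ge\|P_0\|$.

Let $k\ge1$. By moving a constant factor into $e^{q_k}$, we may assume $\|P_k\|=1$. Unless $F$ is constant, Claim 4.3 applied to $F-t$ shows that $F$ takes each value $t$ only $O_{k,m}(1)$ times. In either case,
$$\int_{\{|F|\le\eta\}}|F'|\,d\theta=\int_{-\eta}^{\eta}\#\{\theta:F(\theta)=t\}\,dt\lesssim\eta .$$
By Markov's inequality, $|F'|\lesssim_s\eta$ on a subset of $E$ of measure at least $s/2$. On that subset, (2) gives $|\widetilde F|\lesssim_s(1+\|q_k'\|)\eta$. Claim 4.2 and the induction hypothesis for $\widetilde F$ now give
$$\delta^{5m}(1+\|q_k'\|)\,\|P_0\|\lesssim\|\widetilde P_0\|\lesssim_s\delta^{-O_{k,m}(1)}(1+\|q_k'\|)\,\eta .$$
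Cancel the factor $1+\|q_k'\|$. ∎

### 4.2 Proof of Lemma 4.1

We may assume $\delta>0$. The statement is affine invariant, so take $G_1=N(0,I)$. With $q_j=\log(G_j/G_1)$,
$$g/G_1=Q_1+\sum_{j\ge2}Q_je^{q_j}.$$
Draw $u,v\sim N(0,I)$ independently. Put $x_\theta=u\cos\theta+v\sin\theta$ and $F(\theta)=(g/G_1)(x_\theta)$. Then $F$ has the form (1), with $P_0(\theta)=Q_1(x_\theta)$. Consider the following events.

- The average of $|F|$ over $\theta$ is at most $4\|g\|_1$. Each $x_\theta$ has law $G_1$, so this fails with probability at most $1/4$.
- $|Q_1(u)|\gtrsim\|Q_1\|_{2,G_1}$. By Fact 3.1(b), with a suitable constant this fails with probability at most $1/(2k)$.
- For a given $j\ge2$, $|q_j(u)-q_j(v)|\gtrsim\delta$. The polynomial $q_j(u)-q_j(v)$ on $\mathbb R^{2d}$ has second moment $2\mathrm{Var}_{G_1}(q_j)\gtrsim\delta^2$ by Claim 3.2. So again we can make the failure probability at most $1/(2k)$.

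The failure probabilities sum to at most $3/4$, so we can fix $u,v$ for which all the events hold. Then $|F|\le8\|g\|_1$ on half of the circle. Since $x_0=u$ and $x_{\pi/2}=v$, we have $\|P_0\|\gtrsim\|Q_1\|_{2,G_1}$, and the mean value theorem gives $\|\frac{d}{d\theta}q_j(x_\theta)\|\gtrsim\delta$ for every $j\ge2$. Lemma 4.4 completes the proof. ∎

## 5 Hypercontractivity for MPG Functions

**Theorem 5.1.** *There is $C=C(k,m)$ with the following property. Let $G_1,\dots,G_k$ be Gaussians and $\nu=\frac1k\sum_jG_j$. For every degree-$m$ MPG function $g$ over $G_1,\dots,G_k$ and every $r\ge2$,*
$$\|g/\nu\|_{r,\nu}\le r^C\|g\|_1 .$$

*Proof.* Since $G_j\le k\nu$, Fact 3.1(a) shows that every polynomial $R$ satisfies
$$\|RG_j/\nu\|_{r,\nu}=\Big(\int|R|^r(G_j/\nu)^{r-1}G_j\Big)^{1/r}\le k\,r^{(\deg R)/2}\|R\|_{2,G_j}.\tag{3}$$

Keeping $\nu$ fixed, we prove the theorem for $g=\sum_{j\le\ell}Q_jG_j$ by induction on $\ell$, for all $m$ at once. The case $\ell=0$ is trivial. For $\ell\ge1$, let $\delta$ be the smallest of $1/8$ and the distances $d_{\rm TV}(G_\ell,G_j)$ for $j<\ell$. Lemma 4.1 gives an integer $N=N(k,m)$ with
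$$\delta^N\|Q_\ell\|_{2,G_\ell}\lesssim\|g\|_1 .\tag{4}$$
We split off a piece $h$ of $g$ as follows.

- If $\delta=1/8$, let $h=Q_\ell G_\ell$ and $j=\ell$.
- Otherwise, let $j<\ell$ attain the distance $\delta$, and let $h=Q_\ell G_\ell-Q_\ell\,T_N\big(\log(G_\ell/G_j)\big)\,G_j$.

In both cases there is a polynomial $R$ of degree at most $m+2N+2$ with
$$|h|\le|R|\,(G_j+G_\ell),\qquad\|R\|_{2,G_j}+\|R\|_{2,G_\ell}\lesssim\|g\|_1 .$$
In the first case take $R=Q_\ell$ and use (4). In the second, combine Claim 3.3 with (4). It follows that $\|h\|_1\lesssim\|g\|_1$ and, by (3), that $\|h/\nu\|_{r,\nu}\lesssim r^{O_{k,m}(1)}\|g\|_1$.

The rest, $g-h$, is an MPG function of degree at most $m+2N$ over $G_1,\dots,G_{\ell-1}$. By induction,
$$\|(g-h)/\nu\|_{r,\nu}\le r^{O_{k,m}(1)}\|g-h\|_1\lesssim r^{O_{k,m}(1)}\|g\|_1 .$$
Add the two bounds. As $r\ge2$, constant factors can be absorbed into the exponent. ∎

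## 6 Learning MPG Distributions over Known Gaussians

In this section the Gaussians are given, and only the polynomials are unknown.

**Theorem 6.1.** *Let $f^*$ be a degree-$m$ SOS MPG distribution over given Gaussians $G_1,\dots,G_k$. Let $\epsilon<0.1$, and let $\mathcal D$ be any distribution with $d_{\rm TV}(\mathcal D,f^*)\le\epsilon$. From $n=\mathrm{poly}_{k,m}(d/\epsilon)$ independent samples $Y_1,\dots,Y_n\sim\mathcal D$, one can compute in polynomial time a degree-$m$ MPG distribution $f$ over $G_1,\dots,G_k$ such that, with probability at least $0.9995$,*
$$\|f-f^*\|_1\le\epsilon\log^{O_{k,m}(1)}(1/\epsilon).$$

### 6.1 Test Functions and Stability

Let $\nu=\frac1k\sum_jG_j$. Let $V$ be the space of all functions $g/\nu$, where $g$ is a degree-$m$ MPG function over $G_1,\dots,G_k$. We give $V$ the inner product of $L^2(\nu)$. Its dimension is at most $k(d+1)^m$, and it contains the constant $1$ as a unit vector.

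Let $C$ be the constant of Theorem 5.1. Since $\|g\|_1\le\|g/\nu\|_{2,\nu}$, that theorem gives
$$\|\psi\|_{r,\nu}\le r^C\qquad\text{for every unit vector }\psi\in V\text{ and every }r\ge2.\tag{5}$$
Set $L=e\log^{7C}(1/\epsilon)$ and $\tau=7L\epsilon$. The next claim is a routine consequence of (5), and we prove it in Appendix A.

**Claim 6.2.** *Draw $X_1,\dots,X_n\sim f^*$ and $Z_1,\dots,Z_n\sim\nu$ independently, where $n=\mathrm{poly}_{k,m}(d/\epsilon)$ is large enough. With probability at least $0.9999$, the following hold for all unit $\psi\in V$.*

- *(a) For all $a\in[0,1]^n$ with $\sum_ia_i\ge(1-4\epsilon)n$, we have $\big|\frac1n\sum_ia_i\psi(X_i)^2-\mathbb E_{f^*}\psi^2\big|\le\tau$.*
- *(b) For all distributions $f$ with $f/\nu\in V$, we have $\big|\frac1n\sum_i\frac{f(Z_i)}{\nu(Z_i)}\psi(Z_i)^2-\mathbb E_f\psi^2\big|\le\epsilon$.*

### 6.2 The Semidefinite Program

The algorithm draws $Z_1,\dots,Z_n\sim\nu$ itself. These points serve only to approximate integrals. It then solves the following feasibility problem and outputs $f$.

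> Find weights $b\in[0,1]^n$ with $\sum_ib_i\ge(1-2\epsilon)n$, and a degree-$m$ SOS MPG distribution $f$ over $G_1,\dots,G_k$, such that for all $\psi\in V$,
> $$\Big|\sum_ib_i\psi(Y_i)^2-\sum_i\frac{f(Z_i)}{\nu(Z_i)}\psi(Z_i)^2\Big|\le2\tau\sum_i\psi(Z_i)^2 .\tag{6}$$

This is a semidefinite program of polynomial size. Indeed, represent each polynomial in $f$ by a positive semidefinite Gram matrix. Then $\int f=1$ is a linear equation whose coefficients are Gaussian moments. After expanding $\psi$ in the spanning set $\{x^\alpha G_j/\nu:|\alpha|\le m\}$, condition (6) becomes two linear matrix inequalities in $b$ and the Gram matrices.

### 6.3 Proof of Theorem 6.1

Couple the $Y_i$ with independent samples $X_i\sim f^*$ so that $\Pr[X_i\ne Y_i]\le\epsilon$, and let $B=\{i:X_i\ne Y_i\}$. With probability at least $0.9995$, we have $|B|\le2\epsilon n$ and the conclusions of Claim 6.2 hold. Assume this from now on. By Claim 6.2(b) with $f=\nu$, every unit $\psi$ has $\frac1n\sum_i\psi(Z_i)^2\in[1-\epsilon,1+\epsilon]$.

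**The program is feasible.** Take $f=f^*$, and let $b$ be the indicator of the complement of $B$. For unit $\psi$, Claim 6.2 bounds the left side of (6) by $(\tau+\epsilon)n$, which is at most $2\tau(1-\epsilon)n$.

**Every solution is accurate.** Let $(b,f)$ be feasible. By (6) and Claim 6.2(b), every unit $\psi$ satisfies
$$\Big|\frac1n\sum_ib_i\psi(Y_i)^2-\mathbb E_f\psi^2\Big|\le2\tau(1+\epsilon)+\epsilon\le3\tau .$$
Subtract the estimate of Claim 6.2(a) with $a_i=b_i\mathbf 1[i\notin B]$. This proves the case $\psi'=\psi$ of
$$\Big|\frac1n\sum_{i\in B}b_i\,\psi(Y_i)\psi'(Y_i)-\int(f-f^*)\,\psi\psi'\Big|\le4\tau\qquad\text{for all unit }\psi,\psi'\in V.\tag{7}$$
The general case follows, because a symmetric bilinear form has the same norm as its quadratic form.

Write $(f-f^*)/\nu=\Delta\psi$, where $\Delta\ge0$ and $\psi\in V$ is a unit vector. Let $S=\frac1n\sum_{i\in B}b_i\psi(Y_i)^2$ and $K=3^{3C}$. Taking $\psi'=\psi$ in (7) and using (5) gives
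$$S\le4\tau+\Delta\,\mathbb E_\nu\psi^3\le4\tau+K\Delta .$$
Taking $\psi'=1$ in (7), and using Cauchy–Schwarz and then AM–GM, gives
$$\Delta\le4\tau+\sqrt{2\epsilon S}\le4\tau+K\epsilon+\frac{S}{2K}\le6\tau+K\epsilon+\frac\Delta2 .$$
Therefore $\|f-f^*\|_1\le\Delta\le12\tau+2K\epsilon$. ∎

## 7 Full Algorithm

We can now state the algorithm and the main theorem.

> **Full Algorithm**
>
> 1. Discretize and subsample the input, as described in Section 7.3.
> 2. Run the rough learner (Theorem 7.2) on half of the resulting points, obtaining Gaussians $\overline G_j$.
> 3. On the other half, solve the program of Section 6.2 over the $\overline G_j$, and output $f$.

**Theorem 7.1.** *For every $k$ there are $c,C>0$ such that the following holds. Let $\epsilon<c$ and $\chi\ge2$. Let $\mathcal M=\sum_{i=1}^kw_iG_i$ be a $\chi$-balanced mixture in $\mathbb R^d$ with all $w_i\ge\epsilon^c$. Given $k,\epsilon,\chi$ and an $\epsilon$-corrupted sample from $\mathcal M$ of size $n=\mathrm{poly}_k(d,1/\epsilon,\log\chi)$, the Full Algorithm runs in time $\mathrm{poly}_k(n)$. With probability at least $0.9$, it outputs a degree-$C$ MPG distribution $f$ over at most $k$ Gaussians with*
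$$\|f-\mathcal M\|_1\le\epsilon\log^C(1/\epsilon).$$

**Remark.** The main theorem of [LM22] assumes that $w_i\ge1/A$, that $\epsilon$ is small in terms of $k$ and $A$, and that $\chi\le\mathrm{polylog}(1/\epsilon)$. It gives error $(2+\log(1/\epsilon)+\chi)^{O_{k,A}(1)}\epsilon$ with $\mathrm{poly}_{k,A}(d/\epsilon)$ samples and time. Since $1/A\ge\epsilon^c$ for small $\epsilon$, it follows from Theorem 7.1.

### 7.1 Rough Estimates for the Components

**Theorem 7.2** ([BDJ+22, Theorem 1.5]). *For every $k$ there are $c_k>0$ and an algorithm with the following guarantee. Let $\mathcal M$ be any mixture of $k$ Gaussians in $\mathbb R^d$, and let $d_{\rm TV}(\mathcal D,\mathcal M)\le\epsilon$. Given $\epsilon$ and $\mathrm{poly}_k(d/\epsilon)$ independent samples from $\mathcal D$, the algorithm runs in time $\mathrm{poly}_k(d/\epsilon)$. With high probability it outputs a mixture of $k$ Gaussians within total variation distance $O(\epsilon^{c_k})$ of $\mathcal M$.*

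We may take the success probability to be $0.9999$, by repeating on fresh samples and keeping an output that is close to most of the others. Any degenerate components of the output are singular with respect to $\mathcal M$, so discarding them does not increase the $L^1$ error.

Theorem 7.2 is about densities. Lemma 4.1 turns it into a statement about components, through the usual pigeonhole argument over scales (compare [MV10, LM22]).

**Lemma 7.3.** *There is $\gamma=\gamma(k)>0$ such that the following holds. Let $\mathcal M=\sum_{i=1}^kw_iG_i$ be a mixture, and suppose $\|\mathcal M-\sum_j\overline w_j\overline G_j\|_1\le\eta$, where $0<\eta<1$ and the sum has at most $k$ terms. Then for every $i$,*
$$w_i\cdot\min_jd_{\rm TV}(G_i,\overline G_j)\lesssim\eta^\gamma .$$

*Proof.* Let $C=C(2k,2)$ be as in Lemma 4.1. Put $\delta_t=\eta^{(2C)^{-t}}$ and $\gamma=(2C)^{-k}$, so that $\delta_k=\eta^\gamma$. Fix $i$. If some $\overline G_j$ is within $\delta_k$ of $G_i$ we are done, so suppose none is.

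The $k-1$ distances $d_{\rm TV}(G_i,G_l)$ with $l\ne i$ miss one of the intervals $(\delta_t,\delta_{t+1}]$ with $0\le t<k$. Replace every $G_l$ that is within $\delta_t$ of $G_i$ by $G_i$. This moves $\mathcal M$ by at most $2\delta_t$ in $L^1$. Now $G_i$ has weight at least $w_i$, and it is $\delta_{t+1}$-far from all remaining $G_l$ and all $\overline G_j$. By Lemma 4.1,
$$\delta_{t+1}^C\,w_i\lesssim\eta+2\delta_t\le3\delta_{t+1}^{2C}.$$
Hence $w_i\lesssim\delta_{t+1}^C\le\delta_k$. ∎

### 7.2 Learning from Independent Samples

**Theorem 7.4.** *For every $k$ there is $c>0$ such that the following holds for all sufficiently small $\epsilon$. Let $\mathcal M$ be a mixture of $k$ Gaussians with weights at least $\epsilon^c$, and let $d_{\rm TV}(\mathcal D,\mathcal M)\le\epsilon$. Given $\mathrm{poly}_k(d/\epsilon)$ independent samples from $\mathcal D$, steps 2 and 3 run in polynomial time. With probability at least $0.999$ they output a degree-$O_k(1)$ MPG distribution $f$ with $\|f-\mathcal M\|_1\le\epsilon\log^{O_k(1)}(1/\epsilon)$.*

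*Proof.* Take $c=\gamma c_k/3$, and suppose step 2 succeeds. By Lemma 7.3, each $G_i$ is within distance $O_k(\epsilon^{2c})\le\epsilon^c\le1/8$ of some $\overline G_{j(i)}$. Fix an even integer $N\ge2/c$ and put
$$g=\sum_iw_i\,T_N\big(\log(G_i/\overline G_{j(i)})\big)\,\overline G_{j(i)} .$$
Claim 3.3 with $Q=1$ gives $\|g-\mathcal M\|_1\le O_k(\epsilon^2)\le\epsilon$.

Since $N$ is even, $T_N$ attains its minimum at some $t$. There $T_N(t)=T_N'(t)+t^N/N!=t^N/N!\ge0$. A nonnegative univariate polynomial is a sum of squares, so $f^*=g/\int g$ is an SOS MPG distribution of degree $2N$ over the $\overline G_j$. It satisfies $\|f^*-\mathcal M\|_1\le2\epsilon$, and hence $d_{\rm TV}(\mathcal D,f^*)\le2\epsilon$.

The samples used in step 3 are independent of the $\overline G_j$. So we may apply Theorem 6.1 with degree $2N$ and with $2\epsilon$ in place of $\epsilon$. ∎

### 7.3 Handling an Adaptive Adversary

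It remains to allow an adversary who sees the sample. We use the following case of a theorem of Blanc and Valiant.

**Theorem 7.5** ([BV25, Theorem 2], for strong contamination). *Let $\Omega$ be a finite set and $n_0$ a positive integer. There is $n=\mathrm{poly}(n_0,\log|\Omega|)$ such that the following holds for every distribution $\mathcal P$ on $\Omega$, every $\epsilon$, and every $\mathcal B\subseteq\Omega^{n_0}$. Suppose $\mathcal D^{\otimes n_0}(\mathcal B)\le p$ for all $\mathcal D$ on $\Omega$ with $d_{\rm TV}(\mathcal D,\mathcal P)\le\epsilon$. Take any $\epsilon$-corrupted sample in $\Omega^n$ from $\mathcal P$, and choose $n_0$ of its points at random without replacement. Then the resulting tuple lies in $\mathcal B$ with probability at most $p+0.01$.*

To apply it we need a finite domain. This is the only place where $\chi$ is used.

*Proof of Theorem 7.1.* Let $c$ be at most half the constant of Theorem 7.4, and small enough that this theorem applies with $5\epsilon$ in place of $\epsilon$. Let $n_0$ be the number of samples it then needs. Put $R=\sqrt{d\chi/\epsilon}$ and $h=\epsilon/(d\sqrt\chi)$. Step 1 of the algorithm is as follows.

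- (i) Move to the origin every input point that has at most $3\epsilon n$ input points within distance $2R$. Round all points to the grid $h\mathbb Z^d$.
- (ii) Choose $n_0$ of the points at random without replacement.
- (iii) Add to each an independent uniform vector from $[-h/2,h/2]^d$.

**The finite domain.** Let $\Omega$ consist of the origin and the roundings of all points within $3R$ of the mean of some $G_i$. Then $\log|\Omega|\le\mathrm{poly}_k(d,\log(\chi/\epsilon))$. The algorithm needs only this bound, and does not need to know $\Omega$. Let $U$ be the union of the $k$ balls of radius $R$ around the means. Let $\mathcal P$ be the image of $\mathcal M$ under the map that rounds points of $U$ and sends all other points to the origin.

By Markov's inequality, each $G_i$ gives its own ball mass at least $1-\epsilon$. So with probability at least $0.99$, at most $2\epsilon n$ clean points lie outside $U$, and each ball contains more than $4\epsilon n$ clean points. After corruption, at most $3\epsilon n$ points lie outside $U$, and each ball contains more than $3\epsilon n$ points. Consequently (i) moves no point of $U$ to the origin, and every point that it does not move there is within $3R$ of a mean. On this event, the output of (i) is a $3\epsilon$-corrupted sample in $\Omega^n$ from $\mathcal P$.

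**Undoing the rounding.** Rounding followed by (iii) replaces a density by its average on each grid cell. Averaging one coordinate at a time shows that this changes $\mathcal M$ in $L^1$ by at most
$$h\sum_{l=1}^d\|\partial_l\mathcal M\|_1\le hd\sqrt\chi=\epsilon .$$
Here we used that a Gaussian $G$ with covariance $\Sigma$ has $\|\partial_lG\|_1\le\sqrt{(\Sigma^{-1})_{ll}}$. Since also $\mathcal M(U)\ge1-\epsilon$, step (iii) maps any $\mathcal D$ with $d_{\rm TV}(\mathcal D,\mathcal P)\le3\epsilon$ to a distribution within $5\epsilon$ of $\mathcal M$.

**The failure probability.** Let $\mathcal B\subseteq\Omega^{n_0}$ be the set of tuples on which (iii) followed by steps 2 and 3 fails with probability more than $0.03$. By Theorem 7.4 and Markov's inequality, $\mathcal D^{\otimes n_0}(\mathcal B)\le0.001/0.03<0.04$ for every $\mathcal D$ as above. By Theorem 7.5 with $3\epsilon$, the output of (ii) lies in $\Omega^{n_0}\setminus\mathcal B$ except with probability $0.01+0.04+0.01$. The total failure probability is therefore at most $0.09$. ∎

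## Appendix A: Omitted Proof from Section 6

We use the following standard consequence of symmetrization and the contraction principle [LT91, Lemma 6.3 and Theorem 4.12]. Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in a Euclidean space. Let $H:\mathbb R\to\mathbb R$ be $1$-Lipschitz with $H(0)=0$. Then
$$\mathbb E\sup_{|u|\le1}\Big|\frac1n\sum_iH(\langle u,\xi_i\rangle)-\mathbb E\,H(\langle u,\xi\rangle)\Big|\le4\sqrt{\mathbb E|\xi|^2/n}.\tag{8}$$

*Proof of Claim 6.2.* By Theorem 5.1, every distribution $f$ with $f/\nu\in V$ has $\|f/\nu\|_{2,\nu}\le2^C$. So for unit $\psi\in V$ and $r\ge2$, Cauchy–Schwarz and (5) give
$$\mathbb E_{f^*}|\psi|^{2r}\le2^C(4r)^{2Cr}\le r^{7Cr}.\tag{9}$$
Taking $r=\log(1/\epsilon)$, so that $L=er^{7C}$, we obtain
$$\mathbb E_{f^*}(\psi^2-L)_+\le L^{1-r}\,\mathbb E_{f^*}|\psi|^{2r}\le Le^{-r}=L\epsilon .$$

Let $D=\dim V$, and let $\Phi:\mathbb R^d\to\mathbb R^D$ list an orthonormal basis of $V$. By (9) and (5), $\mathbb E_{f^*}|\Phi|^4\lesssim D^2$ and $\mathbb E_\nu|\Phi|^6\lesssim D^3$. For unit $\psi$, the function $\psi^2$ is a linear functional of $\Phi^{\otimes2}$ of norm $1$. Likewise $(f/\nu)\psi^2$ is a linear functional of $\Phi^{\otimes3}$ of norm at most $2^C$.

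Apply (8) to $\xi=\Phi(X)^{\otimes2}$ with $H(t)=t$ and with $H(t)=(t-L)_+$, and to $\xi=\Phi(Z)^{\otimes3}$ with $H(t)=t$. Let $n$ be at least a large constant times $D^3/\epsilon^2$. By Markov's inequality, with probability at least $0.9999$, part (b) holds and every unit $\psi$ satisfies
$$\Big|\frac1n\sum_i\psi(X_i)^2-\mathbb E_{f^*}\psi^2\Big|\le\epsilon,\qquad\frac1n\sum_i(\psi(X_i)^2-L)_+\le L\epsilon+\epsilon .$$
Since $\psi^2\le L+(\psi^2-L)_+$, any weights $a$ as in part (a) satisfy
$$0\le\frac1n\sum_i(1-a_i)\psi(X_i)^2\le4L\epsilon+L\epsilon+\epsilon .$$
So the error in part (a) is at most $5L\epsilon+2\epsilon\le\tau$. ∎
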